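# An Elementary Analysis of Synthetic Data Selection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rezaei, Kovačević, Locatello and Mondelli showed that, for least squares trained on real and synthetic samples together, the limiting test error is a function of the two covariances alone. Their proof removes the means by a singular vector perturbation analysis and then imports the centered case from long random matrix arguments. We give a short proof of the whole statement, centered case included, in both the under-parameterized and the over-parameterized regime. It works at zero regularization, and its only external input is the standard moment bound for a quadratic form. Testing a leave-one-out identity against two deterministic matrices gives a $2\times2$ linear system for the error, and Cauchy–Schwarz shows that this system is well conditioned for every realization of the data. The proof allows arbitrary means and non-commuting covariances, and gives an error of order $p^{-1/2}$ in probability. The optimality of covariance matching then follows from Jensen's inequality.

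## 1 Introduction

Samples from a generative model are cheap, but they do not follow the distribution on which a predictor is tested. To choose among them, one needs to know which differences between the two distributions matter. Rezaei et al. [1] answered this for high-dimensional linear regression: when real data make up a constant fraction of the training set, the covariances determine the test error and the means drop out. This is the basis of their selection rule, *covariance matching*.

The answer is simple, but its proof is long. In the under-parameterized regime, it combines the Bai–Yin theorem, Wedin's theorem and the local law of Yang et al. [2]. In the over-parameterized regime, it also passes through ridge regularization, Woodbury expansions and finite differences in the ridge parameter, before invoking Song et al. [3]. This raises the following question:

> *Can the test error be computed directly, without spectral theory of random matrices?* (Q)

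**Formalization of the problem.** We keep the model of [1]. Our target is its main result, the deterministic equivalent of the risk, which consists of one theorem for each regime. We use no result of [1, 2, 3], and no theorem on limiting spectra or extreme singular values.

**Main contributions.** We answer (Q) positively.

- We prove the under-parameterized theorem (Theorem 1) by one leave-one-out computation. A Cauchy–Schwarz inequality (Proposition A.3) replaces both the stability analysis of the fixed point and the separate proof that resolvent traces concentrate. A second moment bound (Proposition A.1) replaces estimates on the smallest singular value.
- We remove the means in both regimes by one rank argument (Proposition A.2), which needs no condition on their norms or their angle.
- With the same three propositions, we prove the over-parameterized theorem (Theorem 3), without assuming that the covariances commute. We also recover both covariance matching theorems (Theorems 2 and 4) in a few lines each.

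## 2 Related work

**On the risk formulas**, the centered under-parameterized case is due to Yang et al. [2], and the centered over-parameterized case to Song et al. [3]. The extension to non-zero means and the optimality statements are due to [1]. The latest version of [3] already allows non-commuting covariances for centered data. Huang et al. [4] treat Gaussian designs with degenerate commuting covariances through a local law. The heavier methods give information that the theorems of [1] do not assert and that we do not recover: [2] has an error $p^{-1+2/\psi+\epsilon}$ under $\psi$ moments, and [3] allows a deterministic signal.

**On the techniques**, leave-one-out expansions of the resolvent are classical [5, 6]. Versions of the resulting deterministic equivalents for several covariances appear in [7, 8, 9], with a non-zero spectral parameter. To reach least squares along that route, one must also remove the regularization and, when $n<p$, differentiate in it. The closest stability argument we know is that of Benaych-Georges and Couillet [8], who bound the spectral radius of an analogue of our matrix $T$ by Perron–Frobenius theory. We instead bound its quadratic form, by an instance of the matrix Schwarz inequality [10], and we apply the bound to the random inverse itself. Expanding the null-space projection directly is an idea of Dereziński et al. [11], who computed its expectation for one covariance and sub-Gaussian data. Proposition A.1 starts from the negative second moment identity of Tao and Vu [12]. Our contribution is the short proof built from these ingredients.

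## 3 Preliminaries

**Data model.** The indices $k,l$ range over $\{s,t\}$, where $s$ denotes synthetic data and $t$ denotes data from the target distribution. We observe

$$y_k=X_k\beta+\varepsilon_k,\qquad X_k=Z_k\Sigma_k^{1/2}+1_{n_k}\mu_k^\top\in\mathbb R^{n_k\times p}.\tag{1}$$

Stacking the two blocks gives $(X,y)$, with $n=n_s+n_t$ rows. The noise entries are independent of each other and of $X$, with mean zero and variance $\sigma^2$.

**Assumptions.** Fix constants $\tau\in(0,1)$, $\psi>4$ and $\sigma$. The entries of $Z_s,Z_t$ are independent, not necessarily identically distributed, with mean zero, variance one and $\psi$-th absolute moment at most $1/\tau$. The covariances satisfy $\tau I\preceq\Sigma_k\preceq\tau^{-1}I$. The means are arbitrary deterministic vectors; [1] additionally takes $\|\mu_k\|$ proportional to $\sqrt p$ and fixes their angle.

We let $p\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. We write $U=O_P(\rho_p)$ if $U/\rho_p$ is bounded in probability, where $U$ need only be defined w.h.p. An error $O_P(p^{-1/2})$ is w.h.p. at most $p^{-1/2}\log p$, so it vanishes in the sense of [1].

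**Risk and estimator.** Set $S=X^\top X$, and let $\Pi_X$ be the orthogonal projection onto $\ker X$. The min-norm least squares estimator is $\hat\beta=S^+X^\top y$. Since $\hat\beta-\beta=-\Pi_X\beta+S^+X^\top\varepsilon$, its excess risk on a fresh target sample, averaged over the noise, is

$$R_X=\beta^\top\Pi_X(\Sigma_t+\mu_t\mu_t^\top)\Pi_X\beta+\sigma^2\operatorname{Tr}[S^+(\Sigma_t+\mu_t\mu_t^\top)].\tag{2}$$

The two terms are the bias and the variance.

## 4 Theoretical results

### 4.1 Under-parameterized regime

Here we assume, as in [1, Section 4.1], that $n_s,n_t\ge(1+\tau)p$ and $n\le p/\tau$.

**Theorem 1.** *Let $M=\Sigma_s^{1/2}\Sigma_t^{-1/2}$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $M^\top M$. The system*

$$\alpha_1+\alpha_2=1-\frac pn,\qquad \alpha_1+\frac1n\sum_{i=1}^p\frac{\lambda_i\alpha_1}{\lambda_i\alpha_1+\alpha_2}=\frac{n_s}n\tag{3}$$

*has a unique positive solution, and*

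$$R_X=\mathcal R_u(M)+O_P(p^{-1/2}),\qquad \mathcal R_u(M):=\frac{\sigma^2}n\operatorname{Tr}[(\alpha_1M^\top M+\alpha_2I)^{-1}].\tag{4}$$

*Proof sketch.* The means change $S^{-1}$ by a matrix of bounded rank and small norm. The term $\mu_t^\top S^{-1}\mu_t$ is small because $\mu_t$ is close to an average of rows of $X$. For centered data, leaving out one row at a time shows that $S$ behaves like $\hat a_s\Sigma_s+\hat a_t\Sigma_t$, with random weights $\hat a_k$. The claim is that it behaves like $A=a_s\Sigma_s+a_t\Sigma_t$, with $a=n\alpha$. Testing against $A^{-1}\Sigma_s$ and $A^{-1}\Sigma_t$ gives a linear system for $\hat a-a$ whose matrix always dominates $I_2/n$. The full proof is in Appendix A.1. ∎

The formula identifies the best synthetic covariance, as shown in Appendix A.2.

**Theorem 2.** *Among invertible $M$ with $\operatorname{Tr}[M^\top M]=p$, the minimum of $\mathcal R_u(M)$ is attained exactly when $M^\top M=I$.*

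### 4.2 Over-parameterized regime

Now assume, as in [1, Section 4.2], that $n_s,n_t\ge\tau p$ and $n\le p/(1+\tau)$. The signal $\beta$ is uniform on a sphere of constant radius $r$, independently of $X$ and the noise. Consider the equations

$$a_k\operatorname{Tr}[\Sigma_kA^{-1}]=n_k,\qquad A:=I+a_s\Sigma_s+a_t\Sigma_t,\tag{5}$$

$$b_k=\frac{a_k^2}{n_k}\operatorname{Tr}[\Sigma_k\bar\Gamma],\qquad \bar\Gamma:=A^{-1}(\Sigma_t+b_s\Sigma_s+b_t\Sigma_t)A^{-1}.\tag{6}$$

**Theorem 3.** *System (5) has a unique positive solution $a$, system (6) then has a unique solution $b$, and*

$$R_X=\mathcal R_o(\Sigma_s,\Sigma_t,\beta)+O_P(p^{-1/2}),\qquad \mathcal R_o:=\sigma^2(b_s+b_t)+\beta^\top\bar\Gamma\beta.\tag{7}$$

*If $\Sigma_s$ and $\Sigma_t$ commute, the two terms of $\mathcal R_o$ equal the quantities $\mathcal V$ and $\mathcal B$ of [1].*

*Proof sketch.* We repeat the previous argument with the projection $\Pi$ onto the kernel of the centered design in place of the inverse, which gives (5). Applying it once more to $\Pi\Sigma_t\Pi$ gives (6). The statements about the coefficients are proved in Appendix A.3, and (7) in Appendix A.4. ∎

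For an isotropic target, matching is again optimal, as shown in Appendix A.5.

**Theorem 4.** *For every $\Sigma_s\succ0$ with $\operatorname{Tr}\Sigma_s=p$, we have $\mathcal R_o(I,I,\beta)\le\mathcal R_o(\Sigma_s,I,\beta)+O_P(p^{-1/2})$.*

## 5 Conclusion

The risk formulas behind covariance matching follow from rank-one updates, a moment bound for quadratic forms and Cauchy–Schwarz. The proof also explains why the means disappear: they form a perturbation of rank two, and the test mean is nearly an average of $n_t$ training rows. The second fact fails without real data, in agreement with the dependence on the means that [1] finds in that case. It would be interesting to know whether an equally short argument handles different regression vectors for the two sources.

## References

[1] P. Rezaei, F. Kovačević, F. Locatello, M. Mondelli. High-dimensional analysis of synthetic data selection. arXiv:2510.08123, 2025.

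[2] F. Yang, H. R. Zhang, S. Wu, C. Ré, W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR* 26(113):1–88, 2025.

[3] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, version of December 2026. The 2024 version, by Song, Bhattacharya and Sur, is titled *Generalization error of min-norm interpolators in transfer learning*.

[4] K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

[5] J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[6] Z. D. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

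[7] S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory* 58, 2012.

[8] F. Benaych-Georges, R. Couillet. Spectral analysis of the Gram matrix of mixture models. arXiv:1510.03463.

[9] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

[10] E. H. Lieb, M. B. Ruskai. Some operator inequalities of the Schwarz type. *Adv. Math.* 12, 1974.

[11] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

[12] T. Tao, V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38, 2010.

## A Proofs of the theoretical results

**Additional notation.** Constants $c,C>0$ depend only on $\tau,\psi$ and may vary between occurrences, and $p$ is taken large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $X_0$ be the centered design, with blocks $Z_k\Sigma_k^{1/2}$, and let $S_0=X_0^\top X_0$. The rows of $X_0$ are $x_i^\top$, and $\mathcal I_k$ indexes the rows of block $k$.

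**The external input.** We use [6, Lemma B.26]. If $z$ has independent entries with mean zero, variance one and $\mathbb E|z_j|^\ell\le\nu_\ell$, then for deterministic $B$ and $q\ge1$,

$$\mathbb E|z^\top Bz-\operatorname{Tr}B|^q\le C_q\big((\nu_4\operatorname{Tr}[BB^\top])^{q/2}+\nu_{2q}\operatorname{Tr}[(BB^\top)^{q/2}]\big).$$

Call a vector $x=\Sigma^{1/2}z$, of any dimension, *admissible* if $\Sigma$ and the entries of $z$ satisfy the assumptions of Section 3. For such $x$, the choice $q=\psi/2>2$ gives

$$\|x^\top Bx-\operatorname{Tr}[B\Sigma]\|_{L^{\psi/2}}\le C\|B\|_F.\tag{8}$$

By Markov's inequality, a deterministic orthogonal projection $P$ of rank $d$ therefore satisfies

$$\mathbb P(x^\top Px<\tau d/2)\le Cd^{-\psi/4}=o(1/d).\tag{9}$$

### A.1 Proof of Theorem 1

We begin with three propositions, which serve both regimes.

**Proposition A.1.** *Let $Y\in\mathbb R^{N\times m}$ have independent admissible columns, with $N\ge(1+\tau)m$ and $N\to\infty$. Let $Q$ be a deterministic orthogonal projection of rank at least $N-2$. Then $W=Y^\top QY$ is invertible w.h.p., and $\|W^{-1}\|_F=O_P(N^{-1/2})$.*

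*Proof.* Let $y_j$ be column $j$ of $Y$, and let $Y_j$ be $QY$ with column $j$ deleted. The squared distance from $Qy_j$ to the range of $Y_j$ is $d_j=y_j^\top P_jy_j$, where $P_j=Q-Y_jY_j^+$. This projection is independent of $y_j$ and has rank at least $N-m-1$. By (9) and a union bound, the event $\mathcal E=\{\min_jd_j\ge cN\}$ holds w.h.p.

On $\mathcal E$ the matrix $W$ is invertible. By block inversion, column $j$ of $W^{-1}$ has diagonal entry $1/d_j$, and its other entries form the vector $-Y_j^+y_j/d_j$. Hence

$$\|W^{-1}\|_F^2\le(cN)^{-2}\sum_{j=1}^m\big(1+\|Y_j^+y_j\|^2\big).$$

Deleting a column can only increase the remaining distances. So the same formula for the diagonal gives, on $\mathcal E$,

$$\|Y_j^+\|_F^2=\operatorname{Tr}[(Y_j^\top Y_j)^{-1}]\le\sum_{i\ne j}1/d_i\le1/c.$$

Since $y_j$ is independent of $Y_j$,

$$\mathbb E\big[\|Y_j^+y_j\|^2\,1_{\mathcal E}\big]\le\mathbb E\big[\|Y_j^+y_j\|^2\,1\{\|Y_j^+\|_F^2\le1/c\}\big]\le\frac1{c\tau}.$$

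Thus $\mathbb E[\|W^{-1}\|_F^21_{\mathcal E}]\le C/N$, and Markov's inequality concludes. ∎

**Proposition A.2.** *In both regimes, $X$ and $X_0$ have full rank w.h.p., and*

$$\operatorname{Tr}[S^+(\Sigma_t+\mu_t\mu_t^\top)]=\operatorname{Tr}[S_0^+\Sigma_t]+O_P(p^{-1/2}).$$

*Proof.* If $n>p$, let $Q_k$ project onto $1_{n_k}^\perp$. Then $Q_kX_k=Q_kZ_k\Sigma_k^{1/2}$, so the contribution of block $k$ to either $S$ or $S_0$ dominates

$$W_k:=\Sigma_k^{1/2}Z_k^\top Q_kZ_k\Sigma_k^{1/2},\qquad\text{and}\qquad\|W_k^{-1}\|_F=O_P(p^{-1/2})\tag{10}$$

by Proposition A.1 with $Y=Z_k$. If $n<p$, let $Q$ project onto $\{\mu_s,\mu_t\}^\perp$. Then $XQ=X_0Q$, so both $XX^\top$ and $X_0X_0^\top$ dominate $X_0QX_0^\top$, and Proposition A.1 applies with $Y=X_0^\top$. In either case both designs have full rank w.h.p., and

$$\rho:=\|S^+\|+\|S_0^+\|=O_P(p^{-1/2}).$$

The matrix $X-X_0$ has rank at most 2. So the Gram matrices differ by rank at most 4, as do their inverses when they exist. Since $S^+$ equals $(X^\top X)^{-1}$ or $X^\top(XX^\top)^{-2}X$, the rank of $S^+-S_0^+$ is at most 12. Therefore $|\operatorname{Tr}[(S^+-S_0^+)\Sigma_t]|\le12\rho/\tau$.

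Finally, let $u\in\mathbb R^n$ equal $1/n_t$ on $\mathcal I_t$ and zero elsewhere. Then

$$\mu_t=X^\top u-\xi,\qquad \xi:=X_0^\top u,\qquad\mathbb E\|\xi\|^2=\operatorname{Tr}\Sigma_t/n_t\le C.\tag{11}$$

As $XS^+X^\top$ is a projection, $\mu_t^\top S^+\mu_t\le2/n_t+2\rho\|\xi\|^2=O_P(p^{-1/2})$. ∎

**Proposition A.3.** *Let $a_s,a_t,\theta>0$ and $A\succ0$ satisfy $a_s\Sigma_s+a_t\Sigma_t\preceq\theta A$. For $G\succeq0$, define the symmetric $2\times2$ matrix $T(G)_{lk}=\operatorname{Tr}[A^{-1}\Sigma_lG\Sigma_k]$. Then*

$$T(G)\preceq\theta\operatorname{diag}\big(\operatorname{Tr}[\Sigma_kG]/a_k\big).$$

*Proof.* By linearity, assume $G=uu^\top$. For $v\in\mathbb R^2$, put $w=A^{-1}\sum_kv_k\Sigma_ku$, so that $v^\top T(G)v=w^\top Aw$. By Cauchy–Schwarz,

$$w^\top Aw=\sum_kv_k\,u^\top\Sigma_kw\le\Big(\sum_k\frac{v_k^2}{a_k}u^\top\Sigma_ku\Big)^{1/2}\Big(\sum_ka_kw^\top\Sigma_kw\Big)^{1/2}.$$

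The last factor is at most $(\theta\,w^\top Aw)^{1/2}$, and the claim follows by squaring. ∎

**Proof of Theorem 1.**

*The fixed point.* Substitute $\alpha_2=1-p/n-\alpha_1$ in the second equation of (3). Its left side increases continuously and strictly from 0 to 1 as $\alpha_1$ runs over $[0,1-p/n]$. This gives existence and uniqueness. Set

$$a_s=n\alpha_1,\qquad a_t=n\alpha_2,\qquad A=a_s\Sigma_s+a_t\Sigma_t,\qquad\bar q_k=\operatorname{Tr}[\Sigma_kA^{-1}].$$

Since $M^\top M=\Sigma_t^{-1/2}\Sigma_s\Sigma_t^{-1/2}$, we have

$$\mathcal R_u(M)=\sigma^2\bar q_t,\qquad a_k(1+\bar q_k)=n_k.\tag{12}$$

Indeed, the case $k=s$ is the second equation of (3). The case $k=t$ then follows from $\sum_ka_k=n-p$ and $\sum_ka_k\bar q_k=p$. Also $A\succeq\tau(n-p)I$, so $\|A^{-1}\|\le C/p$, $\bar q_k\le C$ and $cp\le a_k\le n$.

Define the random counterparts

$$G=S_0^{-1},\qquad q_k=\operatorname{Tr}[\Sigma_kG],\qquad\hat a_k=\frac{n_k}{1+q_k}.$$

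By Proposition A.2, the bias vanishes w.h.p. and $R_X=\sigma^2q_t+O_P(p^{-1/2})$. Since $q_t-\bar q_t=n_t/\hat a_t-n_t/a_t$, it suffices to prove $\hat a-a=O_P(\sqrt p)$.

*Leaving one row out.* For $i\in\mathcal I_k$ and deterministic $B$, set

$$G_i=(S_0-x_ix_i^\top)^{-1},\qquad\Delta_i(B)=x_i^\top BG_ix_i-\operatorname{Tr}[BG\Sigma_k].$$

Let $k'$ be the other block. Then $G_i\preceq W_{k'}^{-1}$, while $G_i-G$ has rank at most one and norm at most $\|G_i\|$. Applying (8) to $x_i$, conditionally on the other rows, gives

$$\mathbb E\big[|\Delta_i(B)|\,\big|\,Z_{k'}\big]\le C\|B\|\,\|W_{k'}^{-1}\|_F$$

whenever $W_{k'}$ is invertible. By (10) and the conditional Markov inequality, applied to each block,

$$\sum_{i=1}^n|\Delta_i(B)|=O_P(\sqrt p\,\|B\|).\tag{13}$$

The identity $I=\sum_iGx_ix_i^\top$ and the Sherman–Morrison formula yield

$$\operatorname{Tr}B=\sum_i\frac{x_i^\top BG_ix_i}{1+x_i^\top G_ix_i}.$$

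For $i\in\mathcal I_k$, the $i$-th term differs from $\operatorname{Tr}[BG\Sigma_k]/(1+q_k)$ by

$$\frac1{1+x_i^\top G_ix_i}\Big(\Delta_i(B)-\frac{\operatorname{Tr}[BG\Sigma_k]}{1+q_k}\,\Delta_i(I)\Big).$$

The prefactor is at most one, and $|\operatorname{Tr}[BG\Sigma_k]|\le\tau^{-1}\|B\|\operatorname{Tr}G\le\tau^{-2}\|B\|q_k$. So (13) gives

$$\operatorname{Tr}B=\sum_k\hat a_k\operatorname{Tr}[BG\Sigma_k]+O_P(\sqrt p\,\|B\|).\tag{14}$$

*Identifying the weights.* Take $B=A^{-1}\Sigma_l$ in (14), which gives $\bar q_l=(T(G)\hat a)_l+O_P(p^{-1/2})$. We also have the exact identities

$$q_l=(T(G)a)_l,\qquad\bar q_l-q_l=\frac{n_l}{a_l}-\frac{n_l}{\hat a_l}=\frac{1+q_l}{a_l}(\hat a_l-a_l).$$

Combining the three,

$$\Big[\operatorname{diag}\Big(\frac{1+q_k}{a_k}\Big)-T(G)\Big](\hat a-a)=O_P(p^{-1/2}).$$

By Proposition A.3 with $\theta=1$, the matrix in brackets dominates $\operatorname{diag}(1/a_k)\succeq I_2/n$. Hence $\hat a-a=O_P(\sqrt p)$. ∎

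### A.2 Proof of Theorem 2

Let $f_\lambda(\alpha_1)$ be the left side of the second equation of (3), with $\alpha_2=1-p/n-\alpha_1$. For $\alpha_1,\alpha_2>0$, each summand is strictly concave in $\lambda_i$. Since the $\lambda_i$ average to one, Jensen's inequality gives $f_\lambda(\alpha_1)\le f_{(1,\dots,1)}(\alpha_1)$, strictly unless every $\lambda_i=1$. Both functions increase strictly, so the solution $\alpha_1$ is smallest exactly when $M^\top M=I$. By (12), $\mathcal R_u(M)=\sigma^2\big(n_t/(n-p-n\alpha_1)-1\big)$, which increases strictly with $\alpha_1$. ∎

### A.3 The coefficients of Theorem 3

From now on, $a$ and $A$ refer to (5).

**Existence and bounds.** With $a_k=e^{u_k}$, the solutions of (5) are the critical points of

$$F(u)=\log\det(I+e^{u_s}\Sigma_s+e^{u_t}\Sigma_t)-n_su_s-n_tu_t.$$

Writing $u_+=\max(0,u_s,u_t)$, we have

$$F(u)\ge p\log\tau+(p-n)u_++\sum_kn_k(u_+-u_k).$$

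The right side tends to infinity with $\|u\|$, so $F$ has a minimizer.

Summing (5) over $k$ gives $\operatorname{Tr}A^{-1}=p-n$. From $A\succeq\tau a_kI$ we get $p-n\le p/(\tau a_k)$, and from $A\succeq I$ we get $n_k\le a_kp/\tau$. Thus $c\le a_k\le C$. Proposition A.3 with $\theta=1-1/\|A\|$ now shows that, for every $G\succeq0$,

$$J(G):=\operatorname{diag}\big(\operatorname{Tr}[\Sigma_kG]/a_k\big)-T(G)\succeq c\operatorname{Tr}[G]\,I_2.\tag{15}$$

**Uniqueness.** Let $\tilde a$ be another positive solution, with matrix $\tilde A$, and put $G=\tilde A^{-1}$. Multiply $A^{-1}-G=G(\tilde A-A)A^{-1}$ by $\Sigma_l$ and take traces. The left side becomes

$$\frac{n_l}{a_l}-\frac{n_l}{\tilde a_l}=\frac{\operatorname{Tr}[\Sigma_lG]}{a_l}(\tilde a_l-a_l),$$

and the right side becomes $(T(G)(\tilde a-a))_l$. So $J(G)(\tilde a-a)=0$, and (15) forces $\tilde a=a$.

Next, set $H=T(A^{-1})$ and $h=(H_{st},H_{tt})^\top$. System (6) reads

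$$Jb=h,\qquad J:=J(A^{-1})=\operatorname{diag}(n_k/a_k^2)-H\succeq cp\,I_2,\tag{16}$$

so it has a unique solution.

**Agreement with [1].** Suppose the covariances have a common orthonormal eigenbasis $u_i$, with eigenvalues $\lambda_i^s,\lambda_i^t$. The system of [1, Appendix A.5] has unknowns $a_1,\dots,a_4,b_1,\dots,b_4$. Its equations for $(a_1,a_2)$, and likewise for $(b_1,b_2)$, are (5) for $k=s$ and the sum of (5) over $k$. Hence both pairs equal $(a_s,a_t)$. With $\delta_i=1+a_s\lambda_i^s+a_t\lambda_i^t$, the limits in [1] are

$$\mathcal V=-\frac{\sigma^2}n\sum_i\frac{\lambda_i^t(a_3\lambda_i^s+a_4\lambda_i^t)}{\delta_i^2},\qquad\mathcal B=\sum_i\langle\beta,u_i\rangle^2\,\frac{b_3\lambda_i^s+(b_4+1)\lambda_i^t}{\delta_i^2}.$$

In terms of the linear forms

$$L_1(v)=\sum_i\frac{v_s\lambda_i^s+v_t\lambda_i^t}{\delta_i^2},\qquad L_2(v)=\sum_i\frac{v_s\lambda_i^s+\lambda_i^s\lambda_i^t(v_sa_t-v_ta_s)}{\delta_i^2},$$

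the remaining four equations of [1] are

$$L_1(a_3,a_4)=-n(a_s+a_t),\quad L_2(a_3,a_4)=-na_s,\quad L_1(b_3,b_4)=a^\top h,\quad L_2(b_3,b_4)=a_sh_s.$$

From (5), $(Ja)_k=\operatorname{Tr}[\Sigma_kA^{-2}]$. Together with $J_{st}=-H_{st}$, this gives $L_1(v)=a^\top Jv$ and $L_2(v)=a_s(Jv)_s$. The four equations are therefore equivalent to

$$J(a_3,a_4)^\top=-n(1,1)^\top,\qquad J(b_3,b_4)^\top=h.$$

So $(b_3,b_4)=(b_s,b_t)$, which gives $\mathcal B=\beta^\top\bar\Gamma\beta$. Moreover, $\mathcal V=-\frac{\sigma^2}n(a_3,a_4)Jb=\sigma^2(b_s+b_t)$.

### A.4 Proof of Theorem 3

**Leaving one row out.** Let $\Pi$ project onto $\ker X_0$, and let $\Pi_i$ project onto $\{x_j:j\ne i\}^\perp$. Define

$$\Gamma=\Pi\Sigma_t\Pi,\qquad\Gamma_i=\Pi_i\Sigma_t\Pi_i,\qquad d_i=x_i^\top\Pi_ix_i,\qquad m_k=\operatorname{Tr}[\Pi\Sigma_k],$$

$$\hat a_k=\frac{n_k}{m_k},\qquad\hat b_k=\frac{n_k\operatorname{Tr}[\Gamma\Sigma_k]}{m_k^2}.$$

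We always have $\tau(p-n)\le m_k\le p/\tau$, so $c\le\hat a_k\le C$ and $0\le\hat b_k\le C$. By (9), the event $\mathcal E=\{\min_id_i\ge cp\}$ holds w.h.p.

On $\mathcal E$, the vector $w_i=\Pi_ix_i/d_i$ lies in the row space of $X_0$ and satisfies $x_j^\top w_i=1\{i=j\}$. It is thus column $i$ of $X_0^+$, and

$$I-\Pi=\sum_iw_ix_i^\top,\qquad S_0^+=\sum_iw_iw_i^\top,\qquad\Pi=\Pi_i-\frac{\Pi_ix_ix_i^\top\Pi_i}{d_i}.\tag{17}$$

Below, $B$ is any deterministic matrix with $\|B\|\le C$. Let $(P,P_i)$ stand for $(\Pi,\Pi_i)$ or $(\Gamma,\Gamma_i)$. The matrix $P_i$ is independent of $x_i$, both matrices have bounded norm, and $P_i-P$ has rank at most two. By (8), for $i\in\mathcal I_k$,

$$\|x_i^\top BP_ix_i-\operatorname{Tr}[BP\Sigma_k]\|_{L^2}\le C\sqrt p.$$

In particular, $\|d_i-m_k\|_{L^2}\le C\sqrt p$. Since $d_i,m_k\ge cp$ on $\mathcal E$, it follows that

$$\frac{x_i^\top BP_ix_i}{d_i}=\frac{\operatorname{Tr}[BP\Sigma_k]}{m_k}+\eta_i,\qquad\frac p{d_i}=\frac p{m_k}+\eta_i',\qquad\mathbb E[(\eta_i^2+\eta_i'^2)1_{\mathcal E}]\le\frac Cp.\tag{18}$$

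The main terms in (18) are bounded by $C$. By Cauchy–Schwarz, a product of two of these ratios differs from the product of their main terms by $O(p^{-1/2})$ in $L^1$ on $\mathcal E$. Consequently, *in a sum over $i$ of these ratios, or of products of two of them, passing to the main terms costs $O_P(\sqrt p)$.*

**Identifying $a$.** By (17) and (18),

$$\operatorname{Tr}[B(I-\Pi)]=\sum_i\frac{x_i^\top B\Pi_ix_i}{d_i}=\sum_k\hat a_k\operatorname{Tr}[B\Pi\Sigma_k]+O_P(\sqrt p).$$

Equivalently,

$$\operatorname{Tr}B-\operatorname{Tr}[B\Pi A]=\sum_k(\hat a_k-a_k)\operatorname{Tr}[B\Pi\Sigma_k]+O_P(\sqrt p).\tag{19}$$

For $B=A^{-1}\Sigma_l$, the left side is $n_l/a_l-m_l=m_l(\hat a_l-a_l)/a_l$. Thus $J(\Pi)(\hat a-a)=O_P(\sqrt p)$. Since $\operatorname{Tr}\Pi\ge p-n$, (15) gives $\hat a-a=O_P(p^{-1/2})$. Using this in (19), with $A^{-1}B$ in place of $B$, we obtain

$$\operatorname{Tr}[B\Pi]=\operatorname{Tr}[BA^{-1}]+O_P(\sqrt p).\tag{20}$$

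**Identifying $b$.** Again by (17) and (18),

$$\begin{aligned}
\operatorname{Tr}[B\Pi\Sigma_t]-\operatorname{Tr}[B\Gamma]&=\sum_ix_i^\top B\Pi\Sigma_tw_i\\
&=\sum_i\Big(\frac{x_i^\top B\Gamma_ix_i}{d_i}-\frac{x_i^\top B\Pi_ix_i}{d_i}\cdot\frac{x_i^\top\Gamma_ix_i}{d_i}\Big)\\
&=\sum_k\big(\hat a_k\operatorname{Tr}[B\Gamma\Sigma_k]-\hat b_k\operatorname{Tr}[B\Pi\Sigma_k]\big)+O_P(\sqrt p).
\end{aligned}$$

Replace $\hat a$ by $a$, at a cost $O_P(\sqrt p)$, so that the terms containing $\Gamma$ combine into $\operatorname{Tr}[B\Gamma A]$. Apply (20) to the terms containing $\Pi$, and substitute $A^{-1}B$ for $B$. This gives

$$\operatorname{Tr}[B\Gamma]=\operatorname{Tr}\big[BA^{-1}(\Sigma_t+\hat b_s\Sigma_s+\hat b_t\Sigma_t)A^{-1}\big]+O_P(\sqrt p).\tag{21}$$

For $B=\Sigma_l$, the left side is $n_l\hat b_l/\hat a_l^2=n_l\hat b_l/a_l^2+O_P(\sqrt p)$. Thus $J\hat b=h+O_P(\sqrt p)$, and (16) gives $\hat b-b=O_P(p^{-1/2})$. Taking $B=I$ in (21) then yields $\operatorname{Tr}\Gamma=\operatorname{Tr}\bar\Gamma+O_P(\sqrt p)$.

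**The variance.** By (17) and (18),

$$\operatorname{Tr}[S_0^+\Sigma_t]=\frac1p\sum_i\frac{x_i^\top\Gamma_ix_i}{d_i}\cdot\frac p{d_i}=\hat b_s+\hat b_t+O_P(p^{-1/2}).$$

By Proposition A.2, the variance in (2) is therefore $\sigma^2(b_s+b_t)+O_P(p^{-1/2})$.

**The bias.** By (11), $\Pi_X\mu_t=-\Pi_X\xi$. So the bias equals $\beta^\top\bar\Gamma\beta+\beta^\top D\beta$, where

$$D=\Pi_X(\Sigma_t+\xi\xi^\top)\Pi_X-\bar\Gamma.$$

W.h.p. we have $\Pi_X=I-X^\top(XX^\top)^{-1}X$, and the rank count of Proposition A.2 shows that $\Pi_X-\Pi$ has rank at most 8. Hence

$$\operatorname{Tr}D=\operatorname{Tr}\Gamma-\operatorname{Tr}\bar\Gamma+O_P(1)=O_P(\sqrt p).$$

Also $\|D\|_F=O_P(\sqrt p)$, because $\|\xi\|=O_P(1)$ and (16) gives $\|b\|\le C$. The fourth moments of the uniform distribution on the sphere give, for any symmetric $D$ independent of $\beta$,

$$\mathbb E[(\beta^\top D\beta)^2\mid D]=r^4\,\frac{(\operatorname{Tr}D)^2+2\|D\|_F^2}{p(p+2)}.\tag{22}$$

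Thus $\beta^\top D\beta=O_P(p^{-1/2})$, which proves (7). ∎

### A.5 Proof of Theorem 4

At fixed $p$, the existence and uniqueness arguments of Appendix A.3 apply to any positive definite covariances, by taking $\tau$ small enough. When $\Sigma_t=I$, the choice $b=a$ gives $\bar\Gamma=A^{-1}$ and solves (6). Therefore

$$\mathcal R_o(\Sigma_s,I,\beta)=\sigma^2(a_s+a_t)+\beta^\top A^{-1}\beta.$$

The matrix $A^{-1}-(1-n/p)I$ has trace zero and norm at most one. By (22), $\beta^\top A^{-1}\beta=r^2(1-n/p)+O_P(p^{-1/2})$, with constants independent of $\Sigma_s$. Finally, since $\operatorname{Tr}\Sigma_s=p$, Jensen's inequality gives

$$p-n=\operatorname{Tr}A^{-1}\ge\frac p{1+a_s+a_t}.$$

So $a_s+a_t\ge n/(p-n)$, with equality when $\Sigma_s=I$. ∎
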